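\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem*{problem*}{Problem}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\real}{Re}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\St}{\mathbb S}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\wt}{\widetilde}

\title{Stabilizing matrix pairs with and without a margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far a real $n\times n$ matrix pair $(E,A)$ is from the stable pairs in the
Frobenius norm, and how much farther it is if a stability margin is required.
For $E=I_n$ we show that the squared distance equals $1+\smin(A)^2$, up to an error that is
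exponentially small in the number of unstable eigenvalues, provided that $A$ and its resolvent
on the imaginary axis are uniformly bounded. A second criterion, in terms of traces, gives the
same formula for large Grcar matrices of order three. In both cases every nearly optimal pair
has an exponentially small stability radius. We then consider dissipative Hamiltonian pairs
whose dissipation matrix and Hamiltonian are at least $\delta I_n$. With $L=\log(1/\delta)$,
$n\ge2$ and $\delta$ small, this margin raises the worst-case squared distance over pairs of
spectral norm at most one from $1$ to $n(\log L+O(1))/(2L)+O(1)$.
\end{abstract}

\section{Introduction}

We consider linear differential-algebraic equations
\[
E\dot x=Ax+f,\qquad E,A\in\R^{n,n}.
\]
The pair $(E,A)$ is called \emph{stable} if it is regular, has index at most one, and its finite
eigenvalues lie in the open left half plane. We write $\St$ for the set of real stable pairs.
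The norms $\|(E,A)\|_F$ and $\|(E,A)\|_2$ and the singular values of a pair are those of the
$2n\times n$ matrix $\left[\begin{smallmatrix}E\\A\end{smallmatrix}\right]$.
Gillis, Mehrmann and Sharma~\cite{GMS} introduced the nearest stable matrix pair problem, which
asks for
\[
d(E,A):=\inf_{(M,X)\in\St}\|(E-M,A-X)\|_F .
\]
They showed that $\St$ is the set of dissipative Hamiltonian (DH) pairs with positive definite
dissipation matrix, and they minimized over a DH parametrization by a fast gradient method. To
make sure that the output is stable, they proposed to fix a small $\delta>0$ and to work with
\[
\St_\delta:=\big\{(Q^{-T}H,(J-R)Q):\ J^T=-J,\ R\succeq\delta I_n,\ H\succeq\delta I_n,\
Q\text{ invertible}\big\}.
\]
We denote the Frobenius distance from $(E,A)$ to $\St_\delta$ by $d_\delta(E,A)$.

A margin can also be imposed without reference to a parametrization. Let
\[
r(E,A):=\inf_{\omega\in\R}\frac{\smin(i\omega E-A)}{\sqrt{1+\omega^2}} .
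\]
This is the norm of the smallest complex perturbation that makes $zE-A$ singular at a point of
$i\R\cup\{\infty\}$. For a stable pair we call it the \emph{stability radius}, cf.~\cite{BN}.
The distance from $(E,A)$ to the stable pairs with radius at least $\delta$ is denoted by
$\hat d_\delta(E,A)$. We will see that $d\le d_\delta\le\hat d_\delta$.

The margin is easy to include in an algorithm, but its effect on the optimal value does not seem
to have been studied. This leads to the following problem.

\begin{problem*}
Determine how $d$, $d_\delta$ and $\hat d_\delta$ depend on $n$, on the number of unstable
eigenvalues and on $\delta$. In particular, how small must $\delta$ be for $d_\delta$ to be
close to $d$?
\end{problem*}

The next example shows that the answer differs from what the matrix case suggests.

\begin{example}\label{ex:intro}
Let $(E,A)=(I_n,I_n)$ with $n\ge2$. If only $A$ may be changed, then the trace shows that the
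squared distance to stability is $n$. Now let $Z=I_n-e_1e_1^T$, let $S$ be the cyclic shift, and
set $(M,X)=(Z+\varepsilon S,Z-\varepsilon S)$ with $\varepsilon>0$. Then
\[
\det(zM-X)=\pm\varepsilon^n(z+1)^n,\qquad \|(E-M,A-X)\|_F^2=2+2n\varepsilon^2 .
\]
All $n$ eigenvalues have moved from $1$ to $-1$, at a cost that tends to $2$ as
$\varepsilon\to0$. However, $r(M,X)\le\smin(M)=O(\varepsilon^n)$.
\end{example}

We show that this mechanism is available for every pair, and that it is essentially optimal
under natural assumptions. Let $L=\log(1/\delta)$, and let $k$ be the number of eigenvalues in
the open right half plane. Our main results are the following.
\begin{itemize}
\item[i)] If $A$ and its resolvent on $i\R$ are bounded in the spectral norm by $\kappa$, then
\[
1+\smin(A)^2-Ce^{-ck}\le d(I_n,A)^2\le1+\smin(A)^2,
\]
where $C,c>0$ depend only on $\kappa$. The same holds with $n$ in place of $k$ if $A$ and $A^{-1}$
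have norm at most $\kappa$ and trace at least $n/\kappa$ (Theorem~\ref{thm:formula}).
The exponential order of the error cannot be improved.
\item[ii)] For $n\ge2$, the largest value of $d^2$ on the ball $\|(E,A)\|_2\le1$ is $1$. For small
$\delta$, the largest values of $d_\delta^2$ and $\hat d_\delta^2$ are
$n(\log L+O(1))/(2L)+O(1)$. For $\delta=n^{-n/(2\tau)}$ with fixed non-integer $\tau>0$, they
tend to the integer $\lceil\tau\rceil$ as $n\to\infty$ (Theorem~\ref{thm:worst}).
\item[iii)] For each unstable pair in this ball with $r(E,A)\ge\gamma>0$ and for small $\delta$,
both $d_\delta^2$ and $\hat d_\delta^2$ lie between $1+k/L$ and $1+k(\log L)/L$, up to factors
that depend only on $\gamma$ (Theorem~\ref{thm:each}). Both orders occur.
\end{itemize}

Earlier work on the problem is mainly algorithmic. The DH approach of~\cite{GMS} extends the one
for matrices in~\cite{GS}, and it was carried over to other stability regions in~\cite{AGS}.
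Noferini and Nyman~\cite{NN} optimize over generalized Schur forms, following~\cite{NP21}; see
\cite{NP26} for a recent survey of nearness problems. These are local methods, and they give upper
bounds. A singular value characterization for the spectral norm, with $E$ kept fixed, is
discussed in~\cite{KMNT}. The opposite problem, the structured distance from a DH pair to
instability, is treated in~\cite{BMPS}. We are not aware of an earlier formula for $d$ on a large
class of pairs, or of earlier growth rates for $d_\delta$.

Several of our tools are classical. That singular pencils are limits of regular pencils with
prescribed eigenvalues is known from the theory of orbit closures~\cite{EEK}, see
also~\cite{NN}, and $\smin(E,A)$ is a standard upper bound for the distance to
singularity~\cite{BHM}. Our construction is a quantitative version of these facts and uses a
staircase reduction in the manner of~\cite{VD}. One of our lower bounds applies Jensen's formula
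as in Bode's sensitivity integral~\cite{FL}. It is also known that moving many eigenvalues with
few inputs is ill-conditioned~\cite{HLM,Ols}. In our setting there is no input matrix, and the
lower bounds hold for perturbations of any rank in both coefficients.

In Section~2 we describe $\St_\delta$ by a Stein inequality. Section~3 contains the construction
of nearby stable pairs. The formula for $d(I_n,A)$ is derived in Section~4, and the cost of a
margin in Section~5. Section~6 discusses three families of examples.

Throughout, $\log$ is the natural logarithm and $\log^+=\max\{\log,0\}$. Eigenvalues are counted
with algebraic multiplicity, and the notation $Y\succeq0$ includes the symmetry of $Y$.

\section{Dissipative Hamiltonian matrix pairs with a margin}

In this section, we pass from the half plane to the unit disc and compare the two margins. With a
pair $(E,A)$ we associate
\begin{equation}\label{eq:cayley}
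F=\frac{E-A}{\sqrt2},\qquad G=\frac{E+A}{\sqrt2},\qquad
P(w)=\frac{F-wG}{\sqrt2}=\frac{(1-w)E-(1+w)A}{2}.
\end{equation}
For a second pair $(M,X)$ we write $\wt F$, $\wt G$ and $\wt P$. The map $(E,A)\mapsto(F,G)$ is
orthogonal and preserves the singular values of the pair. In both norms we have
\begin{equation}\label{eq:Pnorm}
\|P(w)\|\le\|(E,A)\|\qquad\text{for }|w|\le1 .
\end{equation}
Moreover, $P(-1)=E$, $P(1)=-A$, and $P(w)=\frac{1+w}2(zE-A)$ with $z=\frac{1-w}{1+w}$. Hence, for
invertible $E$, the zeros of $\det P$ in the open unit disc correspond to the eigenvalues in the
open right half plane. We also have
\[
r(E,A)=\min_{|w|=1}\smin(P(w)).
\]

Let $\St_0$ be the set of stable pairs with invertible first component. Then $(E,A)\in\St_0$ if and
only if $P(w)$ is invertible for all $|w|\le1$. The other stable pairs have radius zero, and they
may be ignored in the definition of $d$.

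\begin{lemma}\label{lem:dense}
If $X$ is invertible and the spectrum of $X^{-1}M$ lies in the closed left half plane, then
$(M,X)$ is in the closure of $\St_0$. In particular, $\St_0$ is dense in $\St$.
\end{lemma}
\begin{proof}
For $\varepsilon>0$, the spectrum of $X^{-1}(M-\varepsilon X)$ lies in the open left half plane.
Thus $(M-\varepsilon X,X)\in\St_0$.
\end{proof}

\begin{lemma}\label{lem:stein}
Let $\delta>0$. Then $(E,A)\in\St_\delta$ if and only if there is $Y\in\R^{n,n}$ with
\begin{equation}\label{eq:stein}
0\prec Y\preceq I_n,\qquad FYF^T-GYG^T\succeq2\delta^2I_n .
\end{equation}
\end{lemma}
\begin{proof}
Note that $FYF^T-GYG^T=-(AYE^T+EYA^T)$. If $(E,A)=(Q^{-T}H,(J-R)Q)$, then $Y=\delta H^{-1}$ gives
$AYE^T=\delta(J-R)$, and \eqref{eq:stein} follows. Conversely, \eqref{eq:stein} implies that
$E^Tx\neq0$ for $x\ne0$. Set $H=\delta Y^{-1}$ and $Q=E^{-T}H$, and let $J$ and $-R$ be the
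skew-symmetric and symmetric parts of $AQ^{-1}=AYE^T/\delta$. Then $H\succeq\delta I_n$ and
$R\succeq\delta I_n$.
\end{proof}

\begin{corollary}\label{cor:margin}
Let $\delta>0$. Then the following statements hold.
\begin{enumerate}
\item If $(E,A)\in\St$ and $r(E,A)\ge\delta$, then $(E,A)\in\St_\delta$.
\item If $(E,A)\in\St_\delta$, then $(E,A)\in\St_0$, and for $|w|=1$ and $x\in\C^n$,
\begin{equation}\label{eq:product}
\|P(w)^Hx\|\,\|P(-w)^Hx\|\ge\delta^2\|x\|^2 .
\end{equation}
In particular, $r(E,A)\ge\delta^2/\|(E,A)\|_2$.
\item If $(E,A)\in\St_\delta$, then
\begin{equation}\label{eq:det}
(\det F)^2\ge\det(G^TG+2\delta^2I_n).
\end{equation}
\end{enumerate}
\end{corollary}
\begin{proof}
1) The pair is in $\St_0$, so $T=F^{-1}G$ has spectral radius less than one. By Parseval's identity,
\[
Y:=\frac{\delta^2}{2\pi}\int_0^{2\pi}P(e^{i\theta})^{-1}P(e^{i\theta})^{-H}\,d\theta
=2\delta^2\sum_{j\ge0}T^jF^{-1}F^{-T}(T^T)^j .
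\]
The integral shows that $0\prec Y\preceq I_n$. The series shows that $Y$ is real and that
$FYF^T-GYG^T=2\delta^2I_n$.

2) Let $Y$ satisfy \eqref{eq:stein}. If $x^HF=w\,x^HG$ with $|w|\le1$, then
$2\delta^2\|x\|^2\le(|w|^2-1)\,x^HGYG^Tx\le0$, so $x=0$. Thus $(E,A)\in\St_0$. For $|w|=1$ and
every $x$,
\[
2\delta^2\|x\|^2\le x^H(FYF^T-GYG^T)x=2\real\big(x^HP(w)YP(-w)^Hx\big).
\]
Since $\|Y\|_2\le1$, this gives \eqref{eq:product}.

3) The matrices $GYG^T$ and $Y^{1/2}G^TGY^{1/2}$ have the same eigenvalues. Therefore
\[
(\det F)^2\det Y\ge\det(GYG^T+2\delta^2I_n)=\det Y\,\det(G^TG+2\delta^2Y^{-1}),
\]
and the assertion follows from $Y^{-1}\succeq I_n$.
\end{proof}

The first two statements imply that $d\le d_\delta\le\hat d_\delta$. We will prove lower bounds for
$d_\delta$ and upper bounds for $\hat d_\delta$, so that all results apply to both margins.

\section{Construction of nearby stable matrix pairs}

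In this section, we extend Example~\ref{ex:intro} to arbitrary pairs. We first create a common
null space and then use the following staircase form.

\begin{lemma}\label{lem:stair}
Let $p\ge1$ be an integer, and let $F,G\in\R^{n,n}$ have a common null space $\mathcal N$ of
dimension at least $\min\{p,n\}$. Then there are orthogonal matrices $U,V$ and a partition with
$\lceil n/p\rceil$ square diagonal blocks such that $U^TFV$ is block upper triangular and $U^TGV$
is strictly block upper triangular.
\end{lemma}
\begin{proof}
We use induction on $n$. If $n\le p$, then $F=G=0$. If $n>p$, then the range of $G$ is contained in
a subspace $\mathcal W$ of dimension $n-p$. The space $\{x:Fx\in\mathcal W\}$ contains $\mathcal N$
and has dimension at least $n-p$. In it, choose a subspace $\mathcal V$ of dimension $n-p$ with
$\dim(\mathcal V\cap\mathcal N)\ge\min\{p,n-p\}$. Let the first $n-p$ columns of $U$ and $V$ span
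$\mathcal W$ and $\mathcal V$, respectively. Then
\[
U^TFV=\begin{bmatrix}F_1&*\\0&*\end{bmatrix},\qquad
U^TGV=\begin{bmatrix}G_1&*\\0&0\end{bmatrix},
\]
and the induction hypothesis applies to $(F_1,G_1)$.
\end{proof}

\begin{theorem}\label{thm:construct}
Let $\|(E,A)\|_2\le1$, $1\le p\le n$ and $0<\varepsilon\le1$. Let $\eta_p\le p$ be the sum of the
squares of the $p$ smallest singular values of $(E,A)$. Then there is $(M,X)\in\St_0$ with
\[
\|(E-M,A-X)\|_F^2\le\eta_p+2p\varepsilon+n\varepsilon^2,\qquad
r(M,X)\ge(\varepsilon/3)^{\lceil n/p\rceil}.
\]
\end{theorem}
\begin{proof}
Let $m=\lceil n/p\rceil$. Let $\Pi$ be the orthogonal projector onto the span of $p$ right singular
vectors of $(F,G)$ that belong to the smallest singular values. Set $F_0=F(I-\Pi)$ and
$G_0=G(I-\Pi)$. By Lemma~\ref{lem:stair}, after an orthogonal equivalence we have $F_0=D+N$, where
$D$ is block diagonal with $m$ blocks, and $N$ and $G_0$ are strictly block upper triangular.

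In each block of $D$, raise all singular values below $\varepsilon$ to $\varepsilon$. This gives a
block diagonal matrix $D+Z$ with $\|Z\|_2\le\varepsilon$ and $\|(D+Z)^{-1}\|_2\le1/\varepsilon$.
Define $(M,X)$ by $\wt F=F_0+Z$ and $\wt G=G_0$. Since $\Pi$ has rank $p$, the squared distance is
\[
\|Z-F\Pi\|_F^2+\|G\Pi\|_F^2=\eta_p-2\tr(Z^TF\Pi)+\|Z\|_F^2\le\eta_p+2p\varepsilon+n\varepsilon^2 .
\]
For $|w|\le1$ we have $\wt F-w\wt G=(D+Z)+(N-wG_0)$. The second term is strictly block upper
triangular, and its norm is at most $\|F_0-wG_0\|_2+\|D\|_2\le\sqrt2+1<3$. The Neumann series
therefore terminates, and
\[
\|\wt P(w)^{-1}\|_2\le\sqrt2\sum_{j=0}^{m-1}\frac{3^j}{\varepsilon^{j+1}}\le(3/\varepsilon)^m .
\qedhere
\]
\end{proof}

The set $\St$ is invariant under positive scaling. Taking $p=1$ and $\varepsilon\to0$, we obtain a
bound that does not depend on the eigenvalues.

\begin{corollary}\label{cor:upper}
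Every real pair satisfies $d(E,A)\le\smin(E,A)\le\|(E,A)\|_F/\sqrt n$. In particular,
$d(I_n,A)^2\le1+\smin(A)^2$.
\end{corollary}

The next result, with $a=1$, shows that both inequalities are sharp for all $n\ge2$. Its proof
combines the generalized Schur form, as in~\cite{NN}, with the argument of Hoffman and
Wielandt~\cite{HW}.

\begin{proposition}\label{prop:scalar}
For $a>0$ we have $d(I_n,aI_n)^2=\min\{1+a^2,\ n,\ na^2\}$.
\end{proposition}
\begin{proof}
The upper bound follows from Corollary~\ref{cor:upper}, and from the fact that $(0,aI_n)$ and
$(I_n,0)$ are in the closure of $\St$.

Now let $(M,X)\in\St_0$. There are unitary $U,V$ such that $U^H\wt FV$ and $U^H\wt GV$ are upper
triangular, and their diagonal entries satisfy $|g_{ii}|<|f_{ii}|$. With $W=U^HV$, the same
transformation takes $(F,G)$ to $((1-a)W,(1+a)W)/\sqrt2$. If $|g|\ge|f|$, then the squared distance
from $(f,g)\in\C^2$ to the set $\{(f',g'):|g'|\le|f'|\}$ is $(|g|-|f|)^2/2$. Hence
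\[
\|(I_n-M,aI_n-X)\|_F^2\ge(1+a^2)\sum_{i>j}|w_{ij}|^2+\min\{1,a^2\}\sum_i|w_{ii}|^2 .
\]
The right-hand side is linear in the doubly stochastic matrix $(|w_{ij}|^2)$. By Birkhoff's theorem
it is smallest at a permutation matrix. The identity gives $n\min\{1,a^2\}$, and every other
permutation matrix has an entry $1$ below the diagonal.
\end{proof}

\section{The distance to stability for many unstable eigenvalues}

In this section, we show that a perturbation of bounded Frobenius norm can remove many unstable
eigenvalues only by making the pencil almost singular. For $K\in\C^{n,n}$, let
\[
\psi(K):=\log\big|\det(I+K)\,e^{-\tr K}\big|
\]
be the logarithm of the modulus of Carleman's regularized determinant~\cite{Sim}. We need two
standard facts, which are proved in Appendix~\ref{app}. The first rests on the inequality
\begin{equation}\label{eq:scalar}
s-1-\log s\le(1-s)^2\big(\tfrac12+\log^+(1/s)\big),\qquad s>0 .
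\end{equation}

\begin{lemma}\label{lem:carleman}
Let $s_1,\dots,s_n$ be the singular values of $I+K$. Then $\sum_i(1-s_i)^2\le\|K\|_F^2$ and
\[
-\tfrac12\|K\|_F^2-\sum_i(1-s_i)^2\log^+(1/s_i)\le\psi(K)\le\tfrac12\|K\|_F^2 .
\]
\end{lemma}

\begin{lemma}[Weak Harnack inequality]\label{lem:harnack}
Let $\Omega\subset\C$ be open and connected, and let $\mathcal K\subset\Omega$ be compact. There is
$c>0$ such that every superharmonic function $u\ge0$ on $\Omega$ satisfies
$u(w)\ge c\int_{\mathcal K}u$ for all $w\in\mathcal K$. The integral is taken with respect to area.
\end{lemma}

The estimates in the following theorem do not depend on $n$.

\begin{theorem}\label{thm:fragile}
Let $\|(E,A)\|_2\le1$ and $r(E,A)\ge\gamma>0$, and let $(E,A)$ have $k$ eigenvalues in the open
right half plane. Let $(M,X)\in\St_0$ and $\Delta=\|(E-M,A-X)\|_F$. Then the following hold.
\begin{enumerate}
\item There is $c>0$, depending only on $\gamma$, such that
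\[
\Delta^2\Big(1+\log^+\frac1{\smin(\wt P(w))}\Big)\ge ck\qquad\text{for all }|w|=1 .
\]
\item If $(M,X)\in\St_\delta$ with $0<\delta\le1$ and $L=\log(1/\delta)$, then
$\Delta^2\ge\gamma^3k/(16(1+L))$.
\end{enumerate}
\end{theorem}
\begin{proof}
Note that $\gamma\le1$. Consider the annulus $\Omega=\{e^{-\gamma/2}<|w|<e^{\gamma/2}\}$. For
$w\in\Omega$ with $|w|\le1$ we have $\|P(w)-P(w/|w|)\|_2\le\gamma/2$, and so
$\smin(P(w))\ge\gamma/2$. By \eqref{eq:Pnorm}, $\|\wt P(w)-P(w)\|_F\le\Delta$. For $|w|\ge1$, the same
two estimates hold for $P(w)/w$ and $\wt P(w)/w$, which are pencils in $1/w$. Thus
\[
K(w):=(\wt P(w)-P(w))P(w)^{-1}
\]
is holomorphic on $\Omega$, and $\|K(w)\|_F\le b:=2\Delta/\gamma$. By Lemma~\ref{lem:carleman},
\[
u(w):=\tfrac12b^2-\psi(K(w))=\tfrac12b^2+\log|\det P(w)|-\log|\det\wt P(w)|+\real\tr K(w)
\]
is nonnegative on $\Omega$. It is superharmonic, since $\psi(K(w))$ is the logarithm of the modulus
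of a holomorphic function that does not vanish identically.

Let $\bar u(t)$ be the mean of $u$ over the circle $|w|=t$, where $e^{-\gamma/2}<t\le1$. The mean of
$\tr K$ is its zeroth Laurent coefficient, so it does not depend on $t$. The mean of
$\log|\det\wt P|$ does not depend on $t$ either, because $\det\wt P$ has no zero in the closed unit
disc. The polynomial $\det P$ has $k$ zeros in the unit disc and none in $\Omega$. By Jensen's
formula, $\bar u(t)=\mathrm{const}+k\log t$. Since $\bar u\ge0$ on the whole interval, we obtain
\begin{equation}\label{eq:mean}
\bar u(t)\ge k(\gamma/2+\log t).
\end{equation}
On the other hand, let $|w|=1$, and let $s_i$ be the singular values of
$I+K(w)=\wt P(w)P(w)^{-1}$, with orthonormal left singular vectors $x_i$. Lemma~\ref{lem:carleman}
and $\|P(w)\|_2\le1$ give
\begin{equation}\label{eq:upoint}
u(w)\le b^2+\sum_i(1-s_i)^2\log^+(1/s_i),\qquad s_i\ge\|\wt P(w)^Hx_i\| .
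\end{equation}

1) Apply Lemma~\ref{lem:harnack} with $\mathcal K=\{e^{-\gamma/4}\le|w|\le1\}$. By \eqref{eq:mean}
there is $c_1>0$, depending only on $\gamma$, with $u(w)\ge c_1k$ for all $|w|=1$. By
\eqref{eq:upoint}, $u(w)\le b^2(1+\log^+(1/\smin(\wt P(w))))$, and the assertion follows.

2) Let $\beta_i=\|(\wt P(-w)-P(-w))^Hx_i\|$, so that $\sum_i\beta_i^2\le\Delta^2\le b^2$. By
\eqref{eq:product} we have $s_i\ge\delta^2/(1+\beta_i)$, and hence $\log^+(1/s_i)\le2L+\beta_i$. Only
indices with $s_i<1$ contribute to the sum in \eqref{eq:upoint}. Therefore
\[
u(w)\le b^2+2Lb^2+\sum_i|1-s_i|\beta_i\le2(1+L)b^2\qquad\text{for all }|w|=1 .
\]
Comparing this with $\bar u(1)\ge k\gamma/2$ completes the proof.
\end{proof}

The assumption $r(E,A)\ge\gamma$ excludes strongly nonnormal matrices whose pseudospectra cross
the imaginary axis. For these we use a second argument, which only involves a neighborhood of
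$z=\infty$.

\begin{lemma}\label{lem:trace}
For $\kappa\ge1$ and $B>0$ there are $C,c>0$ with the following property. If $T\in\R^{n,n}$ satisfies
$\|T\|_2\le\kappa$ and $\tr T\ge n/\kappa$, and if $(M,X)\in\St_0$ satisfies
$\|(I_n-M,T-X)\|_F\le B$, then $\smin(M)\le Ce^{-cn}$.
\end{lemma}
\begin{proof}
On the disc $\Omega=\{|\zeta|<1/(2\kappa)\}$ write $(I-\zeta T)^{-1}(M-\zeta X)=I+K(\zeta)$. Then
$\|K(\zeta)\|_F\le3B$. Since $\log|\det(I+K)|$ is at most the sum of the singular values of $K$, the
superharmonic function
\[
u(\zeta):=3B\sqrt n-\log|\det(M-\zeta X)|+\log|\det(I-\zeta T)|
\]
is nonnegative on $\Omega$.

Let $\real\zeta\ge0$. Every eigenvalue $\lambda$ of $M^{-1}X$ has $\real\lambda<0$, and so
$|1+\zeta\bar\lambda|\le|1-\zeta\lambda|$. The spectrum is closed under conjugation, and hence
$|\det(M+\zeta X)|\le|\det(M-\zeta X)|$. It follows that
\[
u(-\zeta)-u(\zeta)\ge\log\Big|\frac{\det(I+\zeta T)}{\det(I-\zeta T)}\Big|
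=2\real\sum_{j\text{ odd}}\frac{\zeta^j\tr T^j}{j}
\ge n\Big(\frac{2\real\zeta}{\kappa}-\kappa^3|\zeta|^3\Big).
\]
Let $\rho=1/(8\kappa^2)$. For $|\zeta-2\rho|\le\rho$ the last expression is at least $n\rho/\kappa$.
Thus $u\ge n\rho/\kappa$ on the disc $|\zeta+2\rho|\le\rho$. Lemma~\ref{lem:harnack} with
$\mathcal K=\{|\zeta|\le3\rho\}$ gives $u(0)\ge c_1n$, where $c_1>0$ depends only on $\kappa$. This
means that
\[
\log|\det M|\le3B\sqrt n-c_1n .
\]
Lemma~\ref{lem:carleman} with $K=M-I$ gives
\[
\log|\det M|\ge-B\sqrt n-B^2\big(\tfrac12+\log^+(1/\smin(M))\big).
\]
Together these yield $\smin(M)\le e^{-c_1n/(2B^2)}$ for all $n$ above a threshold that depends only
on $\kappa$ and $B$. Smaller $n$ are covered by $\smin(M)\le1+B$ and the choice of $C$.
\end{proof}

We can now solve the nearest stable matrix pair problem for $E=I_n$ up to an exponentially small
error.

\begin{theorem}\label{thm:formula}
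Let $\kappa\ge1$, and let $A\in\R^{n,n}$ with $\|A\|_2\le\kappa$ satisfy one of the following
conditions.
\begin{itemize}
\item[(a)] $\|(i\omega I_n-A)^{-1}\|_2\le\kappa$ for all $\omega\in\R$. In this case let $\ell$ be the
number of eigenvalues of $A$ in the open right half plane.
\item[(b)] $\|A^{-1}\|_2\le\kappa$, $\tr A\ge n/\kappa$ and $\tr A^{-1}\ge n/\kappa$. In this case let
$\ell=n$.
\end{itemize}
Then there are $C,c>0$, depending only on $\kappa$, such that
\begin{equation}\label{eq:formula}
1+\smin(A)^2-Ce^{-c\ell}\le d(I_n,A)^2\le1+\smin(A)^2 .
\end{equation}
Moreover, for every $B>0$ there are $C',c'>0$, depending only on $\kappa$ and $B$, such that every
$(M,X)\in\St_0$ with $\|(I_n-M,A-X)\|_F\le B$ satisfies
\begin{equation}\label{eq:tiny}
r(M,X)\le\smin(M)+\smin(X)\le C'e^{-c'\ell}.
\end{equation}
\end{theorem}
\begin{proof}
We first prove \eqref{eq:tiny}. Its first inequality follows from $\wt P(-1)=M$.

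In case (a), treating $|\omega|\le2\kappa$ and $|\omega|\ge2\kappa$ separately gives
$r(I_n,A)\ge1/(3\kappa^2)$. We divide both pairs by $2\kappa$ and apply part 1) of
Theorem~\ref{thm:fragile} with $\gamma=1/(6\kappa^3)$ at $w=-1$ and $w=1$. This proves
\eqref{eq:tiny} for $\ell$ above a threshold that depends only on $\kappa$ and $B$. For smaller
$\ell$ we use $\smin(M),\smin(X)\le\kappa+B$ and enlarge $C'$.

In case (b), Lemma~\ref{lem:trace} with $T=A$ bounds $\smin(M)$. The eigenvalues of
$(A^{-1}X,A^{-1}M)$ are the reciprocals of those of $(M,X)$, so this pair is in $\St_0$. Its distance
to $(I_n,A^{-1})$ is at most $\kappa B$. Hence Lemma~\ref{lem:trace} with $T=A^{-1}$ bounds
$\smin(X)\le\kappa\,\smin(A^{-1}X)$.

The upper bound in \eqref{eq:formula} is Corollary~\ref{cor:upper}, and it shows that
$d(I_n,A)<2\kappa$. By Lemma~\ref{lem:dense}, we may therefore restrict the infimum to pairs in
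$\St_0$ within distance $B=2\kappa$. For these,
\begin{align*}
\|I_n-M\|_F^2+\|A-X\|_F^2&\ge(1-\smin(M))^2+(\smin(A)-\smin(X))^2\\
&\ge1+\smin(A)^2-2\kappa\big(\smin(M)+\smin(X)\big),
\end{align*}
and \eqref{eq:tiny} gives the lower bound.
\end{proof}

\begin{remark}
Let $v$ be a unit right singular vector of $A$ for $\smin(A)$. The upper bound in
\eqref{eq:formula} is the squared distance to the singular pair $(I_n-vv^T,A-Avv^T)$, which lies in
the closure of $\St$. Thus one singular value decomposition yields a nearly optimal point of this
closure. In contrast, every stable \emph{matrix} $X$ satisfies $\|A-X\|_F^2\ge c''\ell$, with
$c''>0$ depending only on $\kappa$. In case (a) this follows from part 1) of
Theorem~\ref{thm:fragile} at $w=-1$, and in case (b) from $\tr X<0$. The gain from perturbing $E$,
which was observed numerically in~\cite{GMS}, is therefore unbounded.
\end{remark}

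\begin{remark}\label{rem:generalE}
For general $E$, under the assumptions of Theorem~\ref{thm:fragile}, the same proof gives
\[
\smin(E)^2+\smin(A)^2-Ce^{-ck}\le d(E,A)^2\le\smin(E,A)^2 ,
\]
with $C,c>0$ depending only on $\gamma$. The two bounds agree up to the error term whenever $E$ and
$A$ share a right singular vector for their smallest singular values. In general the upper bound is
not asymptotically exact, see Section~\ref{sec:shift}.
\end{remark}

\section{The price of a margin}

By \eqref{eq:tiny}, the nearly optimal pairs of Theorem~\ref{thm:formula} have almost no margin. In
this section, we determine what it costs to insist on one. We begin with the worst case, and define
\[
\mathcal D(n,\delta):=\sup_{\|(E,A)\|_2\le1}d_\delta(E,A)^2,\qquad
\hat{\mathcal D}(n,\delta):=\sup_{\|(E,A)\|_2\le1}\hat d_\delta(E,A)^2,
\]
so that $\mathcal D\le\hat{\mathcal D}$. By Corollary~\ref{cor:upper} and
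Proposition~\ref{prop:scalar}, the corresponding supremum of $d^2$ equals $1$ for all $n\ge2$.

\begin{theorem}\label{thm:worst}
Let $0<\delta\le1$ and $L=\log(1/\delta)$. Then the following statements hold.
\begin{enumerate}
\item If $L\ge9$, then $\displaystyle\hat{\mathcal D}(n,\delta)\le3+n\,\frac{\log L+24}{2L}$.
\item For all $n$, $\displaystyle\mathcal D(n,\delta)\ge
d_\delta\Big(\frac{I_n}{\sqrt2},\frac{I_n}{\sqrt2}\Big)^2\ge n\,\frac{\log(2L+2)}{2L+2}$.
\item If $\tau>0$ is fixed and not an integer, and $\delta=n^{-n/(2\tau)}$, then
$\mathcal D(n,\delta)$ and $\hat{\mathcal D}(n,\delta)$ tend to $\lceil\tau\rceil$ as $n\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
1) Let $m=\lfloor2L/\log L\rfloor$, and apply Theorem~\ref{thm:construct} with $p=\lceil n/m\rceil$
and $\varepsilon=3/\sqrt L$. Since $\lceil n/p\rceil\le m$, the radius is at least
$L^{-m/2}\ge\delta$. The squared distance is at most $(1+n/m)(1+6/\sqrt L)+9n/L$. For $L\ge9$ we have
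$1+6/\sqrt L\le3$, and $1/m\le\log L/(2L-\log L)$ gives
\[
\frac{2L}{m}\Big(1+\frac6{\sqrt L}\Big)\le\log L+\frac{6\log L}{\sqrt L}+\frac{3\log^2L}{2L-\log L}
\le\log L+6 .
\]
This proves the assertion.

2) For the pair $(I_n,I_n)/\sqrt2$ we have $F=0$ and $G=I_n$. Let $(M,X)\in\St_\delta$, let $g_i$ be
the singular values of $\wt G$, and let $t_i$ be the point of $[\delta,1]$ nearest to $g_i$. By
Lemma~\ref{lem:carleman}, $\|\wt G-I_n\|_F^2\ge\sum_i(1-g_i)^2\ge\sum_i(1-t_i)^2$. By the
arithmetic-geometric mean inequality and \eqref{eq:det},
$\|\wt F\|_F^2\ge n|\det\wt F|^{2/n}\ge n\prod_it_i^{2/n}$. Hence
\begin{equation}\label{eq:Phi}
d_\delta\Big(\frac{I_n}{\sqrt2},\frac{I_n}{\sqrt2}\Big)^2\ge\min_{t\in[\delta,1]^n}\Phi(t),\qquad
\Phi(t):=\sum_i(1-t_i)^2+n\prod_it_i^{2/n}.
\end{equation}
Let $a=1/(2L+2)$. The inequality $x\ge a(1+\log(x/a))$ with $x=\prod_it_i^{2/n}$ gives
\[
\Phi(t)\ge na+na\log(1/a)+\sum_i\big((1-t_i)^2-2a\log(1/t_i)\big).
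\]
By \eqref{eq:scalar}, $\log(1/t_i)\le(1-t_i)+(1-t_i)^2(\frac12+L)$. Since $1-a(1+2L)=a$, each term of
the sum is at least $a(1-t_i)^2-2a(1-t_i)\ge-a$. Thus $\Phi(t)\ge na\log(1/a)$.

3) Let $p=\lceil\tau\rceil>\tau$ and
$\varepsilon=3\delta^{1/\lceil n/p\rceil}=n^{-p/(2\tau)+o(1)}$. Then $n\varepsilon^2\to0$, and
Theorem~\ref{thm:construct} gives $\hat{\mathcal D}\le p+o(1)$.

For the lower bound, let $t$ be a minimizer in \eqref{eq:Phi}. Then $\Phi(t)\le p+o(1)$. Let $q$ be
the number of indices with $t_i<1/\log n$. By \eqref{eq:scalar} and the Cauchy--Schwarz inequality,
the sum of $\log(1/t_i)$ over the other indices is at most
\[
\sqrt{n\Phi(t)}+\big(\tfrac12+\log\log n\big)\Phi(t)=O(\sqrt n).
\]
Therefore $\Phi(t)\ge(1-o(1))\,n\delta^{2q/n}=(1-o(1))\,n^{1-q/\tau}$. As $\Phi(t)$ is bounded and
$p-1<\tau$, we must have $q\ge p$ for large $n$. Then $\Phi(t)\ge p(1-1/\log n)^2$.
\end{proof}

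\begin{remark}
The value $\delta=10^{-6}$ is used in one of the experiments of~\cite{GMS}. For this $\delta$ and
$n\ge2$, the pair $(I_n,I_n)/\sqrt2$ has $d^2=1$ but $d_\delta^2\ge0.114\,n$. With $\delta=10^{-16}$ we
still have $d_\delta^2\ge0.057\,n$. By part 3) and monotonicity in $\delta$, the worst-case value
returns to $1+o(1)$ at the scale $\delta=n^{-(1/2+o(1))n}$.
\end{remark}

For an individual pair, the order $n$ is replaced by the number of unstable eigenvalues.

\begin{theorem}\label{thm:each}
Let $\|(E,A)\|_2\le1$ and $r(E,A)\ge\gamma>0$, and let $(E,A)$ have $k\ge1$ eigenvalues in the open
right half plane. Let $L=\log(1/\delta)$, and suppose that $L':=L-\log(3/\gamma)\ge9$. Then
\[
\max\Big\{\gamma^2,\ \frac{\gamma^3k}{16(1+L)}\Big\}\le d_\delta(E,A)^2\le\hat d_\delta(E,A)^2
\le3+k\,\frac{\log L'+24}{2L'} .
\]
\end{theorem}
\begin{proof}
By Rouch\'e's theorem for matrix functions, a perturbation of norm less than $\gamma$ does not change
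the number of zeros of $\det P$ in the unit disc. Hence $d_\delta\ge\gamma$. The second lower bound is
part 2) of Theorem~\ref{thm:fragile}.

For the upper bound, we use an ordered real generalized Schur form, in which
\[
P(w)=\begin{bmatrix}P_{11}(w)&P_{12}(w)\\0&P_{22}(w)\end{bmatrix},
\]
and the $k\times k$ block $P_{22}$ contains the unstable eigenvalues. The leading block is stable. For
$|w|=1$ we have $\|P_{11}(w)^{-1}\|_2\le\|P(w)^{-1}\|_2\le1/\gamma$ and $\|P_{12}(w)\|_2\le1$. Let
$\delta'=3\delta/\gamma=e^{-L'}$. By the proof of part 1) of Theorem~\ref{thm:worst}, we can replace
the trailing block by a stable pair of radius at least $\delta'$ at the stated cost. The resulting
pair is in $\St_0$, and for $|w|=1$,
\[
\|\wt P(w)^{-1}\|_2\le\frac1\gamma+\frac1{\delta'}+\frac1{\gamma\delta'}\le\frac3{\gamma\delta'}
=\frac1\delta . \qedhere
\]
\end{proof}

For fixed $\gamma$, the two bounds differ by a factor of order at most $\log L$. The pair
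$(I_n,I_n)/\sqrt2$ attains the order of the upper bound, and a pair that attains the order of the
lower bound is given in Section~\ref{sec:shift}.

\section{Examples}

\subsection{Case 1: Grcar matrices}

The first test problem in~\cite{GMS} is $(I_n,A_n)$, where $A_n$ is the Toeplitz matrix with $-1$ on
the subdiagonal and $1$ on the diagonal and on three superdiagonals. We verify condition (b) of
Theorem~\ref{thm:formula}. Clearly $\|A_n\|_2\le5$ and $\tr A_n=n$.

The symbol is $a(t)=q(t)/t$ with $q(t)=t^4+t^3+t^2+t-1$. Since $(t-1)q(t)=t^5-2t+1$, Rouch\'e's
theorem on circles of radius slightly less than one shows that $q$ has exactly one zero $t_0$ in the
open unit disc. It lies in $(0,1)$, so $q'(t_0)>0$. On the unit circle, $t^5+1=2t$ forces $t=1$, and
$q(1)\ne0$. Thus $a$ does not vanish on the unit circle and has winding number zero. For such a symbol,
the finite section theorem states that $A_n$ is invertible for large $n$ and that $\|A_n^{-1}\|_2$ is
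bounded~\cite[Chapter~3]{BG}.

Let $T_n$ be the Toeplitz matrix with symbol $1/a$. Then $A_nT_n-I_n$ has bounded norm and at most
four nonzero rows. Hence
\[
\tr A_n^{-1}=\tr T_n+O(1)=\frac{n}{2\pi i}\oint_{|t|=1}\frac{dt}{q(t)}+O(1)=\frac n{q'(t_0)}+O(1).
\]
So condition (b) holds for large $n$, and for some $c>0$,
\[
d(I_n,A_n)^2=1+\smin(A_n)^2-O(e^{-cn}).
\]

Our constants are not explicit, so this does not certify optimality for a given $n$. The upper bound,
however, holds for all $n$. For $n=20$, the vector $x=(1,-1,\dots,1,-1)^T$ has $\|A_{20}x\|^2=25$ and
$\|x\|^2=20$. This already gives $d(I_{20},A_{20})^2\le2.25$, whereas the value reported
in~\cite{GMS} is $6.28$. We make no comparison with the later solvers in~\cite{AGS,NN}.

\subsection{Case 2: Orthogonal $A$}

This example shows that the error in \eqref{eq:formula} cannot decay faster than exponentially. Let
$n\ge2$, and let $A$ be real orthogonal with eigenvalues $\lambda_j=e^{i\theta_j}$, where
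$\theta_1=-\pi/4,\dots,\theta_n=\pi/4$ are equally spaced. Conditions (a) and (b) both hold with
$\kappa=\sqrt2$ and $\ell=n$, and $1+\smin(A)^2=2$.

Let $\chi(z)=\det(zI_n-A)$. Choose orthonormal eigenvectors $q_j$ with $q_{n+1-j}=\bar q_j$, and define
the real vectors
\[
v=\frac1{\sqrt n}\sum_jq_j,\qquad y=\sqrt n\sum_j\frac{q_j}{\chi'(\lambda_j)} .
\]
Partial fractions give $v^T(zI_n-A)^{-1}y=1/\chi(z)$. At $z=0$ this shows that $|y^TAv|=1$. Let
$\alpha=y^TAv/\|y\|^2$ and
\[
M=I_n-vv^T,\qquad X=A-(Av-\alpha y)v^T .
\]
The determinant formula for a rank-one update gives $\det(zM-X)=-\alpha\ne0$ for all $z$. Thus $X$ is
invertible and $X^{-1}M$ is nilpotent. By Lemma~\ref{lem:dense},
\[
d(I_n,A)^2\le1+\|Av-\alpha y\|^2=2-\|y\|^{-2}.
\]
Since $|\lambda_i-\lambda_j|\ge|i-j|/(n-1)$, we have
$|\chi'(\lambda_j)|\ge(j-1)!\,(n-j)!/(n-1)^{n-1}\ge(2e)^{1-n}$. Consequently,
\[
2-Ce^{-cn}\le d(I_n,A)^2\le2-n^{-2}(2e)^{2-2n}.
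\]

\subsection{Case 3: A cyclic shift}\label{sec:shift}

Define $(E,A)$ through \eqref{eq:cayley} by $F=I_n/\sqrt5$ and $G=2S/\sqrt5$, where $S$ is the cyclic
shift. All singular values of the pair equal $1$, all $n$ eigenvalues are unstable, and
$r(E,A)=1/\sqrt{10}$.

For $m\ge1$, deleting $\lceil n/m\rceil$ suitable entries of $S$ leaves a matrix $N$ with $N^m=0$ and
$\|N\|_2\le1$. The pencil $\wt P(w)=(I_n-2wN)/\sqrt{10}$ is stable, and its radius is at least
$2^{-m-2}$. With $m=\lfloor L/\log2\rfloor-2$ we obtain, for small $\delta$,
\[
\hat d_\delta(E,A)^2\le\tfrac45\lceil n/m\rceil=O(1+n/L).
\]
This is the order of the lower bound in Theorem~\ref{thm:each}. With $m=n$ we obtain
$d(E,A)^2\le4/5<1=\smin(E,A)^2$ for every $n$, as announced in Remark~\ref{rem:generalE}.

\section*{Conclusion}

We have studied the size of the nearest stabilizing perturbation of a matrix pair, with and without a
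margin. For $E=I_n$, under a resolvent condition or a trace condition, the squared distance without a
margin is $1+\smin(A)^2$ up to an exponentially small error. In these cases all nearly optimal pairs
have an exponentially small stability radius. With a margin $\delta$, the worst-case squared distance
grows linearly in $n$, and we have found its leading constant as $\delta\to0$. For pairs with many
unstable eigenvalues and bounded resolvent on the imaginary axis, the margin is therefore an essential
part of the problem.

It remains open to find the limit of $d(E,A)$ for general $E$, and to decide for a given pair where
$d_\delta$ lies between the two bounds of Theorem~\ref{thm:each}.

\begin{thebibliography}{99}

\bibitem{AGS} V. Aggarwal, N. Gillis and P. Sharma, \emph{Computing the nearest $\Omega$-admissible
descriptor dissipative Hamiltonian system}, arXiv:2511.03265, 2025.

\bibitem{BMPS} P. Benner, V. Mehrmann, A. Prajapati and P. Sharma, \emph{Characterization of stability
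radii for robustly asymptotically stable dissipative Hamiltonian differential-algebraic systems},
arXiv:2605.13891, 2026.

\bibitem{BG} A. B\"ottcher and S. M. Grudsky, \emph{Spectral Properties of Banded Toeplitz Matrices},
SIAM, 2005.

\bibitem{BHM} R. Byers, C. He and V. Mehrmann, \emph{Where is the nearest non-regular pencil?},
Linear Algebra Appl., 285 (1998).

\bibitem{BN} R. Byers and N. K. Nichols, \emph{On the stability radius of a generalized state-space
system}, Linear Algebra Appl., 188/189 (1993).

\bibitem{EEK} A. Edelman, E. Elmroth and B. K{\aa}gstr\"om, \emph{A geometric approach to perturbation
theory of matrices and matrix pencils. Part II}, SIAM J. Matrix Anal. Appl., 20 (1999).

\bibitem{FL} J. S. Freudenberg and D. P. Looze, \emph{Right half plane poles and zeros and design
tradeoffs in feedback systems}, IEEE Trans. Automat. Control, 30 (1985).

\bibitem{GMS} N. Gillis, V. Mehrmann and P. Sharma, \emph{Computing nearest stable matrix pairs},
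arXiv:1704.03184, 2017.

\bibitem{GS} N. Gillis and P. Sharma, \emph{On computing the distance to stability for matrices using
linear dissipative Hamiltonian systems}, Automatica, 85 (2017).

\bibitem{HLM} C. He, A. J. Laub and V. Mehrmann, \emph{Placing plenty of poles is pretty preposterous},
preprint, TU Chemnitz, 1995.

\bibitem{HW} A. J. Hoffman and H. W. Wielandt, \emph{The variation of the spectrum of a normal matrix},
Duke Math. J., 20 (1953).

\bibitem{KMNT} D. Kressner, E. Mengi, I. Naki\'c and N. Truhar, \emph{Generalized eigenvalue problems
with specified eigenvalues}, IMA J. Numer. Anal., 34 (2014).

\bibitem{NN} V. Noferini and L. Nyman, \emph{Finding the nearest $\Omega$-stable pencil with Riemannian
optimization}, 2025.

\bibitem{NP21} V. Noferini and F. Poloni, \emph{Nearest $\Omega$-stable matrix via Riemannian
optimization}, Numer. Math., 148 (2021).

\bibitem{NP26} V. Noferini and F. Poloni, \emph{Matrix nearness problems revisited},
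arXiv:2610.40313, 2026.

\bibitem{Ols} A. Olshevsky, \emph{Eigenvalue clustering, control energy, and logarithmic capacity},
arXiv:1511.00205, 2015.

\bibitem{Sim} B. Simon, \emph{Trace Ideals and Their Applications}, 2nd ed., AMS, 2005.

\bibitem{VD} P. Van Dooren, \emph{The computation of Kronecker's canonical form of a singular pencil},
Linear Algebra Appl., 27 (1979).

\end{thebibliography}

\appendix

\section{Proofs of the auxiliary inequalities}\label{app}

Inequality \eqref{eq:scalar} follows from Taylor's theorem if $s\ge1$. If $s=1-x<1$, then
\[
s-1-\log s=x^2\Big(\frac12+\sum_{j\ge1}\frac{x^j}{j+2}\Big)\le x^2\Big(\frac12+\log\frac1s\Big).
\]

\begin{proof}[Proof of Lemma~\ref{lem:carleman}]
We have $\sum_i(s_i^2-1)=2\real\tr K+\|K\|_F^2$. Together with $\log s\le(s^2-1)/2$, this gives the
upper bound for $\psi$. Since $\real\tr(I+K)\le\sum_is_i$, we also have
$\real\tr K\le\sum_i(s_i-1)$. Hence
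\[
\sum_i(1-s_i)^2=2\real\tr K+\|K\|_F^2-2\sum_i(s_i-1)\le\|K\|_F^2
\]
and $\psi(K)\ge-\sum_i(s_i-1-\log s_i)$. The lower bound now follows from \eqref{eq:scalar}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:harnack}]
We may enlarge $\mathcal K$ so that it is connected. Choose $t>0$ such that $4t$ is less than the
distance from $\mathcal K$ to the complement of $\Omega$, and write $B(y,t)$ for an open disc. Let
$y,y'\in\mathcal K$ with $|y-y'|\le t$, and let $x\in B(y',t)$. Then
$B(y,t)\subset B(x,3t)\subset\Omega$. By the mean value inequality on $B(x,3t)$, the value $u(x)$ is at
least $1/9$ of the mean of $u$ over $B(y,t)$.

Cover $\mathcal K$ by $N$ discs $B(y_j,t/2)$ with centers in $\mathcal K$. Any two centers are joined by
a chain of centers with steps of length at most $t$. Iterating the estimate along such chains shows
that, for every $w\in\mathcal K$ and every $j$, the value $u(w)$ is at least $9^{-N}$ times the mean of
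$u$ over $B(y_j,t)$. Summing over $j$ gives the assertion.
\end{proof}

\end{document}
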